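# Measuring the Nonlocality That Text Demands of Diffusion Models via Total Correlation

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion models often draw well-formed symbols in invalid combinations. Lu et al. (2025) traced this to denoisers with nearly block-diagonal Jacobians, and measured the effect by the Local Dependency Ratio (LDR). This paper asks what such a probe should read on a correct model. We define the nonlocal energy $N$ as the squared off-diagonal Jacobian of the exact denoiser, integrated over noise levels. For symbol frequencies bounded below, $N$ is equivalent to the total correlation $\mathrm{TC}$ of the grammar, uniformly in the text length, if and only if the glyphs are affinely independent. Any network with small enough excess loss must spend nearly this energy. For balanced bits we prove $\mathrm{TC}\le N\le2\,\mathrm{TC}$, and both constants are optimal. We also determine the most local binary grammars of each entropy rate: they are the capacity-achieving codes for the Gaussian channel. On these codes the original LDR of the exact model tends to 1, although only an exponentially small fraction of strings is valid.

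## 1 Introduction

A diffusion model can learn the shape of every letter and still fail to spell. Lu et al. (2025) explain this by a local generation bias, in which the output at a symbol depends almost entirely on the input at the same symbol. Their probe, the LDR, is the share of the squared Jacobian lying within that symbol's region. They observe that it is high while a model hallucinates and falls as the model memorizes.

To interpret these readings one needs a reference value. An exactly local model generates independent symbols, so a nontrivial grammar requires some nonlocality. The amount is unclear. A parity constraint, for instance, is spread over the whole string, and its cost might vanish or diverge with the length. We therefore ask:

***How much nonlocality does a grammar require of a correct model, and which property of the grammar sets the amount?***

Up to constants, the answer is the number of nats that the grammar removes from independent symbols. The constants do not depend on the length, or on the order or range of the constraints. Our contributions fall into three parts.

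**An Equivalence for General Alphabets:** Nonlocal energy and total correlation are comparable exactly when the glyphs are affinely independent. The lower bound on energy passes to accurate networks.

**Sharp Laws on the Hypercube:** One nat of grammar costs between one and two units of energy. Long parities attain the lower value. We find the largest possible locality at each entropy rate and characterize the extremal grammars.

**A Calibrated Probe:** Pooling the numerator and denominator of the LDR gives a gauge of entropy. Averaging the pointwise ratio can miss the grammar entirely.

## 2 Related Work

**Locality in Diffusion Models.** Kamb and Ganguli (2024) explain novel samples through local denoisers. Hu et al. (2025) control the error of local denoising by conditional mutual information. Liu et al. (2026) use the same quantity to bound the gap between local and global scores at a fixed noise level. These bounds say when locality suffices. Our main inequalities go in the other direction, and they concern the Jacobian, which is what the LDR measures.

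**Information and Posterior Covariance.** Entropy is half the integrated denoising error (Guo et al., 2005). Total correlation is therefore an integrated difference of two losses, a case of mismatched estimation (Verdú, 2010). The covariance dynamics and the conservation law (2) below are known from stochastic localization (Eldan, 2020; El Alaoui and Montanari, 2022). Theorem 4.1(i) is a routine computation of that kind. The closest result we know to its converse is by Lacker et al. (2024), who bound the relative entropy of the best product approximation by the off-diagonal Hessian of the log-density. They assume strong log-concavity. Our distributions are discrete and may have arbitrary dependence.

**Codes and Critical Windows.** Separating a symbol's own observation from the information supplied by the others is standard in coding theory (Méasson et al., 2009). Good codes are known to resemble independent bits below their threshold (Peleg et al., 2007). Chen and Wang (2026) quantify this window for diffusion on random codebooks. Theorem 5.3 is a version of that phenomenon for the LDR, while Theorem 5.2 shows that such codes solve an extremal problem over all grammars.

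## 3 Notations

We write $|\cdot|$ for the Euclidean and Frobenius norms and $\|\cdot\|$ for the operator norm. Entropy $H$ is in nats. The total correlation of $S=(S_1,\dots,S_L)$ is $\mathrm{TC}=\sum_iH(S_i)-H(S)$. The subscript $-i$ deletes block $i$. The process $B_\lambda$ is a standard Brownian motion, and $\gamma_\lambda$ is the density of $\mathcal N(0,\lambda I)$.

## 4 Study of Exact Denoisers

### 4.1 Formulation

We use the text distributions of Lu et al. There are $K\ge2$ distinct glyphs $h_1,\dots,h_K\in\mathbb R^d$, and $D$ is their diameter. A grammar is the law of a string $S\in\{1,\dots,K\}^L$, rendered as $X=(h_{S_1},\dots,h_{S_L})$.

Index the noise by $\lambda=\bar\alpha_t/(1-\bar\alpha_t)$. The rescaled noisy input $\sqrt{\bar\alpha_t}\,x_t/(1-\bar\alpha_t)$ can be written as $Y=Y_\lambda=\lambda X+B_\lambda$. The exact denoiser and its Jacobian are
$$m=\mathbb E[X\mid Y],\qquad A=\nabla m=\operatorname{Cov}(X\mid Y).$$
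Split $A$ into $d\times d$ blocks and put $o_i=\sum_{j\ne i}|A_{ij}|^2$. The exact noise predictor has Jacobian $\sqrt{1+\lambda}\,(I-\lambda A)$ in $x_t$. Its LDR at symbol $i$ is thus
$$\mathrm{LDR}_i(\lambda)=\mathbb E\,\frac{|I-\lambda A_{ii}|^2}{|I-\lambda A_{ii}|^2+\lambda^2o_i}.\tag{1}$$

Only $o_i$ separates this ratio from 1. Define the **nonlocal energy** and the **local energy** by
$$N=\sum_i\int_0^\infty\mathbb E\,o_i\,d\lambda,\qquad \mathrm{Loc}=\sum_i\int_0^\infty\mathbb E|A_{ii}|^2\,d\lambda .$$
They satisfy the conservation law
$$N+\mathrm{Loc}=\operatorname{tr}\operatorname{Cov}(X).\tag{2}$$
The **pooled LDR** is $\rho=\mathrm{Loc}/(\mathrm{Loc}+N)$. It differs from (1) in two ways: it uses the prediction of the clean sample, and it averages before dividing.

### 4.2 Nonlocal Energy Measures Total Correlation

**Theorem 4.1.** *Fix the glyphs and $\kappa\in(0,1/K]$.*

*(i) Every grammar satisfies $N\le\frac{D^2}{2}\mathrm{TC}$.*

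*(ii) If the glyphs are affinely independent, there is a constant $C$, depending only on the glyphs and $\kappa$, such that*
$$\mathrm{TC}\le C\,N$$
*for every length $L$ and every grammar whose nonzero probabilities $\Pr(S_i=a)$ are at least $\kappa$.*

*(iii) If the glyphs are affinely dependent, there are pairwise independent grammars with uniform marginals and $L\to\infty$ such that $\mathrm{TC}=\Omega(L)$ and $N=o(L)$.*

Affine independence holds for any two glyphs, for one-hot tokens, and for generic images with $d\ge K-1$. The dependence on $\kappa$ is necessary: two copies of a Bernoulli$(\kappa)$ bit have $N=O(\kappa)$ and $\mathrm{TC}\ge\kappa\ln(1/\kappa)$.

The main part is (ii). Consider the advantage of the exact denoiser over the best denoiser that sees only symbol $i$. We show that $\mathbb E\,o_i$ is the source term in a differential equation for this advantage. At low noise the rest of the equation is a damping term, whatever the other symbols suggest about $S_i$. The accumulated advantage, which sums to $2\,\mathrm{TC}$, is then bounded by the accumulated source.

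### 4.3 Accurate Networks Must Spend This Energy

Let $f(y,\lambda)$ be any measurable denoiser that is locally Lipschitz in $y$. Its excess loss and nonlocal energy are
$$\mathcal E(f)=\frac12\int_0^\infty\mathbb E|f-m|^2d\lambda,\qquad N(f)=\sum_{i\ne j}\int_0^\infty\mathbb E|\nabla_jf_i|^2d\lambda .$$
Training controls values and not derivatives. A one-sided comparison of energies holds nonetheless.

**Theorem 4.2.** *Suppose $N>0$ and $\|A\|\le\Lambda$ everywhere. If $\mathcal E(f)\le\eta N/\Lambda$ for some $\eta\in(0,1]$, then*
$$N(f)\ge\Big(1-\eta-\sqrt{32\eta\,(2+\ln(1/\eta))}\Big)N .$$
*One can always take $\Lambda=LD^2/4$. For the uniform law on $\{x\in\{\pm1\}^L:\prod_ix_i=1\}$ one can take $\Lambda=2$.*

In the setting of Theorem 4.1(ii), if $\mathrm{TC}=\Omega(L)$, an excess loss below a constant independent of $L$ therefore forces $N(f)=\Omega(L)$.

## 5 Sharp Laws on the Hypercube: A Case Study

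In this section $X\in\{\pm1\}^L$ has uniform one-bit marginals. Any pair of glyphs reduces to $\pm1$ by a similarity and a rescaling of $\lambda$, which leave $\rho$ unchanged.

### 5.1 Preliminaries

Let $r=H(X)/L$ be the entropy rate. Then $\mathrm{TC}=L(\ln2-r)$ and $\rho=1-N/L$. The denoising error of one uniform bit, and the capacity of its Gaussian channel, are
$$\mathrm{mmse}(\lambda)=\mathbb E\operatorname{sech}^2(\lambda+B_\lambda),\qquad \mathrm{cap}(\lambda)=\frac12\int_0^\lambda\mathrm{mmse}.$$
The capacity increases from $0$ to $\ln2$. Put $\lambda_r=\mathrm{cap}^{-1}(r)$ and
$$\Psi(r)=1-\mathrm{mmse}(\lambda_r),\qquad\Psi(\ln2)=1 .$$

### 5.2 One Nat Costs Between One and Two Units

**Theorem 5.1.** *Every such grammar satisfies*
$$\mathrm{TC}\le N\le2\,\mathrm{TC}.$$
*Both constants are optimal, even among pairwise independent grammars. For parity, $N\to\ln2=\mathrm{TC}$ as $L\to\infty$.*

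The cost of parity thus neither vanishes nor diverges. By Theorem 4.2, a network with small absolute excess loss on parity has nonlocal energy at least $\ln 2$, up to a small error, at every length.

### 5.3 The Most Local Grammars Are Good Codes

Call a sequence of grammars with entropy rates tending to $r\in(0,\ln2)$ *capacity-achieving* if $\frac1L\mathbb E|X-m|^2\to0$ for every $\lambda>\lambda_r$.

**Theorem 5.2.** *Every grammar of entropy rate $r$ satisfies*
$$r^2\le\rho\le\Psi(r)\le2r .$$
*Along a sequence with rates tending to $r\in(0,\ln2)$, we have $\rho\to\Psi(r)$ if and only if the sequence is capacity-achieving. For each such $r$, pairwise independent capacity-achieving sequences exist.*

Together, Theorems 5.1 and 5.2 show that $\rho\to1$ exactly when $r\to\ln2$, and $\rho\to0$ exactly when $r\to0$.

### 5.4 The Original LDR Can Miss the Grammar

**Theorem 5.3.** *Along every capacity-achieving sequence, and for every probability density $w$ on $(0,\infty)$,*
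$$\int_0^\infty\frac1L\sum_i\mathrm{LDR}_i(\lambda)\,w(\lambda)\,d\lambda\to1 .$$

For small $r$ the two probes give opposite readings on the same exact model: the pooled LDR is near 0 and the original LDR is near 1. The nonlocal energy concentrates near the single noise level $\lambda_r$, and the average of a bounded ratio loses it.

## 6 Discussion

**Why does locality fall under memorization?** For any glyphs, $|A_{ii}|^2\le\frac{D^2}4\operatorname{tr}A_{ii}$, so (5) below gives $\mathrm{Loc}\le\frac{D^2}2H(S)$. The exact denoiser of $n$ training strings therefore has local energy at most $\frac{D^2}2\ln n$, whatever their length.

Lu et al. train on 5% of the parity strings of length 16. Theorem 5.1 gives $\rho\in[0.91,0.96]$ for the true rule. A balanced training set of that size has $\mathrm{TC}\approx\ln40$, and memorizing it gives $\rho\in[0.53,0.77]$. Independent generation gives $\rho=1$. The correct value lies between those of the two failure modes.

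**Is a small loss per symbol enough in Theorem 4.2?** It is not. For $X=\pm(1,\dots,1)$ all entries of $A$ are equal, so $N=L-1$. Take $f=0$ for $\lambda<T/L$ and $f=m$ afterwards. Then $\mathcal E(f)\le T/2$, while $N(f)\le L\,\mathrm{mmse}(T)$ by (4) below.

**What remains open?** We have not optimized the constant in Theorem 4.1(ii), and we do not claim that $r^2$ is the exact lower envelope in Theorem 5.2. Our results assume one fixed glyph per symbol and do not address training dynamics.

## 7 Conclusion

With affinely independent glyphs and symbol frequencies bounded below, the nonlocality of a correct denoiser is the total correlation of its grammar, up to constants independent of the length. On the hypercube we determined the optimal constants and the most local grammars. The pooled LDR thus has a reference value, set by the entropy of the data, against which local generation bias can be judged.

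## A Appendix

### A.1 Standard Identities

We use the following facts for finitely supported $X$ (Eldan, 2020; El Alaoui and Montanari, 2022). The process $W_\lambda=Y_\lambda-\int_0^\lambda m$ is a Brownian motion. For any function $F$ of $S$,
$$d\,\mathbb E[F\mid Y]=\operatorname{Cov}(F,X\mid Y)\cdot dW,\qquad dm=A\,dW,\qquad dA=\nabla A\cdot dW-A^2d\lambda.\tag{3}$$
In particular,
$$-\frac d{d\lambda}\mathbb E\operatorname{tr}A_{ii}=\mathbb E|A_{ii}|^2+\mathbb E\,o_i.\tag{4}$$
The posterior concentrates on $X$ as $\lambda\to\infty$, so integrating (4) gives (2). We also use the identity of Guo et al. (2005),
$$H(S)=\frac12\int_0^\infty\mathbb E\operatorname{tr}A\,d\lambda.\tag{5}$$
A variable in an interval of length $D$ has variance at most $D^2/4$. Hence $\|A_{ii}\|\le D^2/4$ and $\|A\|\le LD^2/4$.

### A.2 Proof for the Equivalence, Theorem 4.1

#### A.2.1 The upper bound on energy

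Fix $i$. Let $\pi_a=\Pr(S_i=a\mid Y)$, omitting symbols of probability zero, and let $Z_{ij}=\mathbb E[X_j\mid S_i,Y]-m_j$. By (3),
$$d\pi_a=\pi_a\big(\mathbb E[X\mid S_i=a,Y]-m\big)\cdot dW.$$
Apply Itô's formula to $-\sum_a\pi_a\ln\pi_a$. The stochastic integrand is bounded, so
$$H(S_i)=\frac12\sum_j\int_0^\infty\mathbb E|Z_{ij}|^2d\lambda .$$
Since $\mathbb E|Z_{ii}|^2=\mathbb E\operatorname{tr}A_{ii}$, summing over $i$ and subtracting (5) gives
$$2\,\mathrm{TC}=\sum_{i\ne j}\int_0^\infty\mathbb E|Z_{ij}|^2d\lambda.$$
Now $A_{ij}=\operatorname{Cov}(X_i,Z_{ij}\mid Y)$. Cauchy–Schwarz, applied to each coordinate of $Z_{ij}$, gives $|A_{ij}|^2\le\|A_{ii}\|\,\mathbb E[|Z_{ij}|^2\mid Y]$. This proves (i). ∎

#### A.2.2 A damping lemma for one symbol

For a single symbol with prior $q$, write $m_q$ and $A_q$ for the posterior mean and covariance, and $\mathbb E_q$ for expectation. Fix a prior $p$ with all $p_a\ge\kappa$, and set
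$$G_\lambda(q)=\mathbb E_q|m_q-m_p|^2 .$$

**Lemma A.1.** *Suppose the glyphs are affinely independent, and let $\delta$ be their minimum distance. There are $C_1,\lambda_0>0$, depending only on the glyphs and $\kappa$, such that for every prior $q$,*
$$\partial_\lambda G_\lambda(q)\le C_1G_\lambda(q)\quad(\lambda>0),\qquad \partial_\lambda G_\lambda(q)\le-\frac{\delta^2}{32}G_\lambda(q)\quad(\lambda\ge\lambda_0).$$

*Proof.* Let $u=m_q-m_p$. The identity $dm_p=A_p(dY-m_p\,d\lambda)$ also holds under $q$, by absolute continuity. Under $q$ we thus have $du=(A_q-A_p)dW-A_pu\,d\lambda$, and
$$\partial_\lambda G=\mathbb E_q|A_q-A_p|^2-2\mathbb E_q\,u^\top A_pu .$$
By affine independence, a law on the glyphs is an affine function of its mean. Its covariance is then a quadratic, hence Lipschitz, function of the mean on the simplex. As $A_p\succeq0$, the first inequality follows.

For the second, let $k=K-1$. Move the origin to the circumcenter of the simplex and discard the noise orthogonal to its span. Then $h_a\in\mathbb R^k$, and $|h_a|=R$ for all $a$. Put $\Delta_{ab}=|h_a-h_b|$ and $Z_q(y)=\sum_aq_ae^{h_a\cdot y}$.

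In these coordinates the posterior $\pi_a(y)=p_ae^{h_a\cdot y}/Z_p(y)$ does not depend on $\lambda$, and neither do $m_p(y)$ and $m_q(y)$. Define
$$\sigma_a=\sqrt{q_a/p_a},\qquad\Phi=\sqrt{Z_q/Z_p}=\Big(\sum_a\pi_a\sigma_a^2\Big)^{1/2},\qquad\mu(y)=\sum_ap_a\gamma_\lambda(y-\lambda h_a).$$
Since $2\nabla\Phi=\Phi u$, we have $G=\int\nu$, where
$$\nu=4|\nabla\Phi|^2\mu=Z_q|u|^2\,e^{-\lambda R^2/2}\gamma_\lambda .$$
Only the last two factors depend on $\lambda$. Differentiating and dropping the term $-kG/(2\lambda)$ gives
$$\partial_\lambda G\le\frac12\int\big(|y/\lambda|^2-R^2\big)\,\nu(y)\,dy.\tag{6}$$

It remains to show that, under $\nu$, the point $y/\lambda$ mostly lies well inside the circumsphere, uniformly in $q$. We compare both $G$ and $\nu$ with
$$M=\max_{a\ne b}|\sigma_a-\sigma_b|\,e^{-\lambda\Delta_{ab}^2/16}.$$
Below, $\lambda\ge1$, and the constants $c,C>0$ depend only on the glyphs and $\kappa$.

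*Step 1: a lower bound on $G$.* Let $z$ be uniform in the unit ball. At $y=\lambda h_a+z$ we have $\pi_b\le Ce^{-\lambda\Delta_{ab}^2/2}$, because $(h_b-h_a)\cdot h_a=-\Delta_{ab}^2/2$. The triangle inequality in $L^2(\pi)$ gives
$$|\Phi(\lambda h_a+z)-\sigma_a|^2\le\sum_b\pi_b(\sigma_b-\sigma_a)^2\le CM^2e^{-3\lambda\delta^2/8}.\tag{7}$$
Every point of the segment from $\lambda h_a+z$ to $\lambda h_b+z$ is within $\lambda\Delta_{ab}/2+1$ of $\lambda h_a$ or $\lambda h_b$. On this segment, therefore, $\mu\ge c\lambda^{-k/2}e^{-\lambda\Delta_{ab}^2/8}$. Integrating $\nabla\Phi$ along it, applying Cauchy–Schwarz and averaging over $z$ gives
$$\mathbb E_z|\Phi(\lambda h_a+z)-\Phi(\lambda h_b+z)|^2\le C\lambda^{2+k/2}e^{\lambda\Delta_{ab}^2/8}\,G.\tag{8}$$
Apply (7) and (8) to the pair attaining $M$. We obtain
$$M^2\le C\lambda^{2+k/2}G+CM^2e^{-3\lambda\delta^2/8}.$$
For large $\lambda$ the last term can be absorbed, so
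$$M^2\le C\lambda^{2+k/2}G.\tag{9}$$

*Step 2: an upper bound on $\nu$.* We have
$$\nabla\Phi^2=\frac12\sum_{a,b}\pi_a\pi_b(\sigma_a-\sigma_b)(\sigma_a+\sigma_b)(h_a-h_b),\qquad\sum_{a,b}\pi_a\pi_b(\sigma_a+\sigma_b)^2\le4\Phi^2 .$$
By Cauchy–Schwarz, $4|\nabla\Phi|^2\le\sum_{a,b}\pi_a\pi_b(\sigma_a-\sigma_b)^2\Delta_{ab}^2$. Writing $\bar h_{ab}=(h_a+h_b)/2$, we also have
$$\pi_a\pi_b\,\mu\le\sqrt{\pi_a\pi_b}\,\mu\le e^{-\lambda\Delta_{ab}^2/8}\gamma_\lambda(y-\lambda\bar h_{ab}).$$
Hence
$$\nu(y)\le D^2M^2\sum_{a\ne b}\gamma_\lambda(y-\lambda\bar h_{ab}).\tag{10}$$

*Step 3: combining the bounds.* Each midpoint satisfies $|\bar h_{ab}|^2=R^2-\Delta_{ab}^2/4\le R^2-\delta^2/4$. The function $x\mapsto(|x|^2-R^2+\delta^2/8)_+$ therefore vanishes on a fixed ball around each midpoint. Its mean under $\mathcal N(\bar h_{ab},I/\lambda)$ is at most $Ce^{-c\lambda}$. By (6), (10) and (9),
$$\partial_\lambda G\le-\frac{\delta^2}{16}G+Ce^{-c\lambda}M^2\le\Big(-\frac{\delta^2}{16}+C\lambda^{2+k/2}e^{-c\lambda}\Big)G .$$
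Taking $\lambda_0$ large completes the proof. ∎

#### A.2.3 The lower bound on energy

Fix $i$, let $p$ be the law of $S_i$, and restrict the alphabet to its support. There are finitely many possible supports, so the constants below can be chosen uniformly. A deterministic symbol contributes zero.

Let $q_\lambda$ be the law of $S_i$ given $Y_{-i}$, so that $\mathbb Eq_\lambda=p$. Conditionally on $Y_{-i}$, the pair $(S_i,Y_i)$ is the single-symbol model with prior $q_\lambda$. Put
$$e_\lambda(q)=\mathbb E_q\operatorname{tr}A_q,\qquad l_a(\lambda)=\mathbb E\big[|h_a-m_p(Y_i)|^2\mid S_i=a\big].$$
By orthogonality, $G_\lambda(q)=\sum_aq_al_a(\lambda)-e_\lambda(q)$. Therefore
$$g_i(\lambda):=\mathbb E\,G_\lambda(q_\lambda)=\sum_ap_al_a(\lambda)-\mathbb E\operatorname{tr}A_{ii}=e_\lambda(p)-\mathbb E\operatorname{tr}A_{ii}.$$
We have $g_i(0)=0$, and (5) gives $\sum_i\int_0^\infty g_i=2\,\mathrm{TC}$.

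For one symbol, (4) reads $\partial_\lambda e_\lambda(q)=-\mathbb E_q|A_q|^2$. Thus
$$\mathbb E\big[(\partial_\lambda G_\lambda)(q_\lambda)\big]=\sum_ap_al_a'+\mathbb E|A_{ii}|^2.$$
Differentiating $g_i$ and using (4) for the whole string gives
$$g_i'=\mathbb E\,o_i+\mathbb E\big[(\partial_\lambda G_\lambda)(q_\lambda)\big].$$
Let $c_1=\delta^2/32$. Lemma A.1 and Grönwall's inequality yield
$$g_i(\lambda)\le e^{(C_1+c_1)\lambda_0}\int_0^\lambda e^{-c_1(\lambda-s)}\,\mathbb E\,o_i(s)\,ds .$$
Integrating over $\lambda$ and summing over $i$ proves (ii). ∎

#### A.2.4 Affinely dependent glyphs

**Lemma A.2.** *Let $p^+\ne p^-$ be laws on the glyphs whose average is uniform, with means $\bar h^\pm$. There are pairwise independent grammars with uniform marginals and $L\to\infty$ such that*
$$\frac{\mathrm{TC}}L\to\ln K-\frac{H(p^+)+H(p^-)}2>0,\qquad\frac NL\to\frac{|\bar h^+-\bar h^-|^2}4 .$$

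*Proof.* Index $L=2^k-1$ positions by the nonzero vectors $i\in\mathbb F_2^k$. Draw $\theta\in\mathbb F_2^k$ uniformly and set $U_i=(-1)^{\theta\cdot i}$. Given $U$, draw the symbols independently with $S_i\sim p^{U_i}$. The $U_i$ are uniform and pairwise independent, so the $S_i$ are too. The first limit follows from $0\le H(S)-H(S\mid U)\le k\ln2$.

Fix $\lambda>0$. Gaussian convolution is injective, so the two laws of $Y_i$ given $U_i$ have Bhattacharyya coefficient $\beta<1$. Distinct values of $U$ differ in $(L+1)/2$ positions. Maximum likelihood therefore recovers $U$ with error probability at most $L\beta^{(L+1)/2}\to0$.

It follows that the expected total variation distance between the laws of $S_i$ given $Y$ and given $(Y,U)$ tends to zero, uniformly in $i$. Hence
$$\frac1L\sum_i\mathbb E|A_{ii}|^2\to\frac12\sum_\pm\mathbb E_{p^\pm}|A_{p^\pm}|^2 .$$
The left side is at most $\frac{D^2}4e_\lambda(\text{uniform})$, which is integrable by (5). By dominated convergence and (2) for one symbol, $\mathrm{Loc}/L\to\mathbb E\operatorname{tr}\operatorname{Cov}(X_i\mid U_i)$. Equation (2) and the law of total variance give the second limit. ∎

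For affinely dependent glyphs, choose a small $u\ne0$ with $\sum_au_a=0$ and $\sum_au_ah_a=0$. The priors $p_a^\pm=1/K\pm u_a$ have equal means, which proves (iii). ∎

### A.3 Proof for Accurate Networks, Theorem 4.2

Assume $N(f)<\infty$. Write $A=A^\circ+O$, where $A^\circ$ is the block-diagonal part, and let $\omega(\lambda)=\mathbb E|O|^2$. Since $\operatorname{tr}(O(A^\circ)^2)=0$,
$$\langle O,A^2\rangle=\operatorname{tr}\big(O^2(A^\circ+A)\big)\le2\Lambda|O|^2 .$$
By (3), $\omega'\ge\mathbb E|\nabla O|^2-4\Lambda\omega$. Integrating from $\lambda$ to infinity, where $\omega$ vanishes, gives
$$\omega(\lambda)+\int_\lambda^\infty\mathbb E|\nabla O|^2\le4\Lambda N.\tag{11}$$

Let $\mu$ be the density of $Y$, so that $-\nabla^2\ln\mu=I/\lambda-A$. For a row $w$ of $O$, viewed as a vector field, put $w^*=-\operatorname{div}w-w\cdot\nabla\ln\mu$. The field $w$ and its derivatives are bounded. Two integrations by parts give
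$$\mathbb E(w^*)^2=\mathbb E\operatorname{tr}\big((\nabla w)^2\big)+\mathbb E\,w^\top(I/\lambda-A)w\le\mathbb E|\nabla w|^2+\mathbb E|w|^2/\lambda .$$
Collect the $w^*$ into a vector $O^*$, and set $\lambda_1=\eta/(4\Lambda)$. Use (11), splitting $\int\omega/\lambda$ at $1/(4\Lambda)$. This gives
$$\int_0^{\lambda_1}\omega\le\eta N,\qquad\int_{\lambda_1}^\infty\mathbb E|O^*|^2\le4\Lambda N\big(2+\ln(1/\eta)\big).$$

For almost every $\lambda$, both $f-m$ and its off-diagonal derivatives lie in $L^2(\mu)$. Integration by parts with a smooth cutoff then gives $\mathbb E\langle\nabla f-A,O\rangle=\mathbb E\langle f-m,O^*\rangle$. By convexity of the squared norm,
$$\sum_{i\ne j}|\nabla_jf_i|^2\ge|O|^2+2\langle\nabla f-A,O\rangle.$$
Integrating over $\lambda\ge\lambda_1$ and applying Cauchy–Schwarz yields
$$N(f)\ge(1-\eta)N-2\sqrt{2\mathcal E(f)\cdot4\Lambda N(2+\ln(1/\eta))},$$
which implies the claimed bound.

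For parity, let $t_j=\tanh y_j$, $P_i=\prod_{j\ne i}t_j$ and $Z=1+\prod_jt_j$. Then $m_i=(t_i+P_i)/Z$, so
$$A_{ii}=\frac{(1-t_i^2)(1-P_i^2)}{Z^2},\qquad A_{ij}=\frac{(1-t_i^2)(1-t_j^2)\prod_{l\ne i,j}t_l}{Z^2}\quad(j\ne i).$$
Write $|t_j|=e^{-a_j}$, treating zeros by continuity. The inequality $\sum_{j\ne i}\sinh a_j\le\sinh\sum_{j\ne i}a_j$ gives $\sum_{j\ne i}|A_{ij}|\le A_{ii}\le1$. Hence $\|A\|\le2$. ∎

### A.4 Proofs for the Hypercube

#### A.4.1 Estimates for one bit

Define $b_i$ by $\tanh b_i=\mathbb E[X_i\mid Y_{-i}]$. Then $A_{ii}=\operatorname{sech}^2(b_i+Y_i)$. Given $b_i=b$, the density of $Y_i$ is $e^{-\lambda/2}\gamma_\lambda(y)\cosh(b+y)/\cosh b$. For $\ell=1,2$, it follows that
$$\varphi_\ell(b):=\mathbb E[A_{ii}^\ell\mid b_i=b]=e^{-\lambda/2}\operatorname{sech}(b)\,\psi_\ell(b),\qquad\psi_\ell(b)=\mathbb E\operatorname{sech}^{2\ell-1}(b+B_\lambda).$$
Let $\chi(\lambda)=\varphi_2(0)/\varphi_1(0)\le1$. We have $\varphi_1(0)=\mathrm{mmse}$, and (4) gives $\varphi_2(0)=\chi\cdot\mathrm{mmse}=-\mathrm{mmse}'$.

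**Lemma A.3.** *The function $\chi$ decreases strictly to $1/2$. For all $b$ and all $\lambda>0$:*

*(a) $\varphi_2(b)\le\chi\,\varphi_1(b)$.*

*(b) $\varphi_1(b)\le\varphi_1(0)\operatorname{sech}b$.*

*(c) $\varphi_2(0)-\varphi_2(b)\le(1+1/\lambda)\,\varphi_2(0)(1-\operatorname{sech}b)$.*

*(d) $\varphi_1(b)^2\le e^{-\lambda/2}\sqrt{1+\lambda}\;\varphi_2(b)$.*

*Proof.* The ratio $\varphi_2(b)/\varphi_1(b)$ is the mean of $\operatorname{sech}^2z$ under the density on $[0,\infty)$ proportional to
$$\operatorname{sech}(z)\,e^{-z^2/(2\lambda)}\cosh(bz/\lambda).$$
Reweighting by an increasing function lowers the mean of a decreasing one, strictly if both are strictly monotone. This proves (a) and the monotonicity of $\chi$. Its limit is $\int\operatorname{sech}^3/\int\operatorname{sech}=1/2$.

A convolution of even unimodal functions is largest at zero. So $\psi_1(b)\le\psi_1(0)$, which gives (b).

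For (c), note that
$$\psi_2(b)=e^{-b^2/(2\lambda)}\,\mathbb E\big[\operatorname{sech}^3(B_\lambda)\cosh(bB_\lambda/\lambda)\big]\ge\Big(1-\frac{b^2}{2\lambda}\Big)\psi_2(0),$$
and use $b^2/2\le\cosh b-1$.

For (d), Jensen's inequality gives $\psi_2\ge\psi_1^3$. Convexity of $1/x$ gives $\frac12[\operatorname{sech}(b+z)+\operatorname{sech}(b-z)]\ge\operatorname{sech}b\operatorname{sech}z$. Since $\operatorname{sech}z\ge e^{-z^2/2}$, we get $\psi_1(b)\ge\operatorname{sech}(b)/\sqrt{1+\lambda}$. Hence
$$\varphi_1^2/\varphi_2\le e^{-\lambda/2}\operatorname{sech}(b)/\psi_1\le e^{-\lambda/2}\sqrt{1+\lambda}.\qquad∎$$

#### A.4.2 Proof of Theorem 5.2

The case $r=\ln2$ is the uniform law, for which $\rho=1$. Assume $r<\ln2$, and put $v_\ell(\lambda)=\frac1L\sum_i\mathbb EA_{ii}^\ell$. Then $\int v_1=2r$ and $\int v_2=\rho$. The function $v_1$ is nonincreasing by (4). Lemma A.3 gives $v_1\le\mathrm{mmse}$ and $v_2\le\chi v_1$.

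*The bounds.* We have $\Psi(r)=\int_0^{\lambda_r}\chi\cdot\mathrm{mmse}\le\int_0^{\lambda_r}\mathrm{mmse}=2r$. With $\chi_r=\chi(\lambda_r)$,
$$\Psi(r)-\rho\ge\Psi(r)-\int_0^\infty\chi v_1=\int_0^{\lambda_r}(\chi-\chi_r)(\mathrm{mmse}-v_1)+\int_{\lambda_r}^\infty(\chi_r-\chi)\,v_1.\tag{12}$$
Both integrands are nonnegative, so $\rho\le\Psi(r)$. By (d), Cauchy–Schwarz and Jensen's inequality,
$$(2r)^2\le\rho\int_0^\infty e^{-\lambda/2}\sqrt{1+\lambda}\,d\lambda\le2\sqrt3\,\rho .$$
Hence $\rho\ge r^2$.

*Extremal sequences.* Now let $r$ denote the limiting rate. If $\rho\to\Psi(r)$, the last integral in (12), taken at each grammar's own rate, tends to zero. As $\chi$ is strictly decreasing and $v_1$ is nonincreasing, $v_1(\lambda)\to0$ for every $\lambda>\lambda_r$.

Conversely, suppose $v_1(\lambda)\to0$ for every $\lambda>\lambda_r$. Dominated convergence gives $\int_{\lambda_r}^\infty v_1\to0$, and therefore
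$$\int_0^{\lambda_r}(\mathrm{mmse}-v_1)\to0.\tag{13}$$
By orthogonality, $\mathrm{mmse}-v_1=\frac1L\sum_i\mathbb E(m_i-\tanh Y_i)^2$. The map $x\mapsto(1-x^2)^2$ is Lipschitz on $[-1,1]$, so
$$\int_0^{\lambda_r}|v_2-\varphi_2(0)|\to0.\tag{14}$$
Thus $\liminf\rho\ge\Psi(r)$, and the upper bound gives $\rho\to\Psi(r)$.

*Existence.* We use the classical theorem that random linear codes achieve the capacity of binary-input symmetric memoryless channels (Gallager, 1968). For our channel it states the following. If $k\ln2/L\to r<\mathrm{cap}(\lambda)$, the code with a uniformly random $k\times L$ binary generator matrix has expected maximum-likelihood block error tending to zero at level $\lambda$.

With probability tending to one, this matrix has rank $k$ and distinct nonzero columns. A uniform codeword then has entropy $k\ln2$ and uniform, pairwise independent bits. Also, $v_1$ is at most four times the block error. A diagonal choice over $\lambda\downarrow\lambda_r$ gives the required sequence. ∎

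#### A.4.3 Proof of Theorem 5.1

The bound $N\le2\,\mathrm{TC}$ is Theorem 4.1(i) with $D=2$. For the other bound, Theorem 5.2 and $\chi\ge1/2$ give
$$\frac NL\ge\mathrm{mmse}(\lambda_r)=\int_{\lambda_r}^\infty\chi\cdot\mathrm{mmse}\ge\frac12\int_{\lambda_r}^\infty\mathrm{mmse}=\ln2-r=\frac{\mathrm{TC}}L .$$

Apply Lemma A.2 to bits with means $\pm a$. Then $N/L\to a^2$ and $\mathrm{TC}/L\to a^2/2+O(a^4)$. Letting $a\to0$ shows that the constant 2 is optimal.

Now consider parity with $L\ge3$, which is pairwise independent. By (2) and (5),
$$N=L\int_0^\infty\mathbb E[\varphi_2(0)-\varphi_2(b_1)],\qquad2\ln2=L\int_0^\infty\mathbb E[\varphi_1(0)-\varphi_1(b_1)].$$
Fix $T>0$. By (b) and (c), the range $\lambda\ge T$ contributes at most $(1+1/T)\chi(T)\cdot2\ln2$ to $N$.

For $\lambda\le T$, note that $\tanh b_1=\prod_{j\ge2}\tanh Y_j$, and that these factors are independent. Since $1-\mathrm{mmse}(\lambda)\le\lambda$,
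$$\mathbb E[1-\operatorname{sech}b_1]\le\mathbb E\tanh^2b_1=(1-\mathrm{mmse}(\lambda))^{L-1}\le\lambda\,(1-\mathrm{mmse}(T))^{L-2}.$$
By (c), this range contributes at most $LT(1+T)(1-\mathrm{mmse}(T))^{L-2}$, which tends to zero as $L\to\infty$. Letting $T\to\infty$ gives $\limsup N\le\ln2$. As $N\ge\mathrm{TC}=\ln2$, we conclude that $N\to\ln2$. ∎

#### A.4.4 Proof of Theorem 5.3

Let $\bar o=\frac1L\sum_i\mathbb E\,o_i$. For $\lambda>\lambda_r$, equation (4) gives $\int_\lambda^\infty\bar o\le v_1(\lambda)\to0$. For $\lambda<\lambda_r$, equation (13) and monotonicity give $v_1(\lambda)\to\mathrm{mmse}(\lambda)$. By (4) and (14),
$$\int_0^\lambda\bar o=1-v_1(\lambda)-\int_0^\lambda v_2\to0 .$$
Hence $\bar o\to0$ in Lebesgue measure.

Given $(X_i,Y_{-i})$, the density of $Y_i$ is at most $(2\pi\lambda)^{-1/2}$. For $0<a<1$ this gives
$$\Pr\big(|1-\lambda A_{ii}|\le a\big)\le\beta(\lambda,a):=(2\pi\lambda)^{-1/2}\operatorname{Leb}\{z:|1-\lambda\operatorname{sech}^2z|\le a\}.$$
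The bound does not depend on the grammar, and it tends to zero as $a\to0$. From (1),
$$1-\frac1L\sum_i\mathrm{LDR}_i(\lambda)\le\min\{1,\beta(\lambda,a)\}+\min\{1,\lambda^2\bar o(\lambda)/a^2\}.$$
Integrate against $w$, pass to the limit along the sequence, and then let $a\to0$. Both terms vanish by dominated convergence. ∎
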